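# NEAR-OPTIMAL ERROR BOUNDS FOR GAUSSIAN COPULA INPUT MODELS WITH FACTOR STRUCTURE IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependent simulation inputs can be modeled by joining empirical marginals with a Gaussian copula drawn from a rank-likelihood posterior. Xie, Li, and Sun (2015) give uniform consistency of the resulting distribution function as the sample size $m$ grows with the dimension $d$ fixed. We bound the same error from above and below for all $m$ and $d$, assuming continuous marginals and a correlation matrix whose eigenvalues are bounded away from zero. For each such matrix, the minimax error is $\mathrm E\min\{1,(mV)^{-1/2}\}$ up to logarithmic factors, where $V$ is the smallest upper-tail probability among the components of one input vector. The posterior draw attains this rate in every dimension once it is restricted to a neighborhood of the Kendall estimate. The unrestricted draw attains it up to an additional term $d/m$, under standard loading priors, with a fixed, known number of pervasive factors and uniquenesses bounded below. For a common correlation $\rho\in(0,1)$, consistent estimation is possible exactly when $\sqrt{\log m}-\sqrt{(1-\rho)\log d}\to\infty$.

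## 1 INTRODUCTION

A simulation study inherits the estimation error of its input model. In large systems, such as project networks with many activities, the number $d$ of dependent inputs can be comparable to the number $m$ of real-world observations, or larger. Factor models are meant for this situation, so it is important to know how their error depends on both numbers.

Xie, Li, and Sun (2015) combine empirical marginals with a Gaussian copula factor model, whose correlation matrix is drawn from the rank-likelihood posterior of Hoff (2007). Their Theorem 1 states that the resulting distribution function $\tilde F$ converges uniformly in probability to the true one, $F^c$. The dimension is fixed and no rate is given. The proof uses a theorem of Murray et al. (2013) that holds for almost every true correlation matrix. Xie, Li, and Zhang (2017) add nonparametric priors for the marginals. In fixed dimension, Hoff, Niu, and Wellner (2014) prove local asymptotic normality of the rank likelihood, and Feldman and Gu (2026) extend almost-everywhere consistency to deep latent copulas.

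Work in growing dimension has concentrated on the dependence parameters. Liu et al. (2012) estimate all correlations at rate $\sqrt{\log d/m}$ from Kendall's tau. Pati et al. (2014) give posterior contraction rates for sparse Gaussian factor models, and Nazari and Arashi (2026) study rank posteriors for sparse directed graphs. Ma and Liu (2022) show that independent loading priors can distort the scale of the loadings when $d$ exceeds $m$. Bücher and Pakzad (2024) treat the low-dimensional margins of a high-dimensional empirical copula, and Holzman, Moran, and Shlimovich (2026) study uniform estimation in product spaces.

These results do not determine $\|\tilde F-F^c\|_\infty$, in which the errors of all $d$ marginals can accumulate. The standard benchmark for this loss is the bound $O(\sqrt{d/m})$ for the empirical joint distribution function (van der Vaart and Wellner 1996). We are not aware of earlier matching bounds that reflect the dependence.

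This paper makes three contributions, all for continuous marginals and correlation matrices with eigenvalues bounded away from zero. First, we identify a functional $r(m)$ of the copula that bounds the error caused by the empirical marginals. We prove that no estimator improves on it by more than logarithmic factors, even when the copula is known. Second, we bound the largest entrywise error of the rank posterior. With a fixed, known number of pervasive factors, uniquenesses bounded below and standard loading priors, the bound is $m^{-1/2}+d/m$ up to logarithms. The original procedure is then nearly optimal whenever $d/m\lesssim r(m)$. A screened version is nearly optimal in every dimension. Third, we evaluate the rate in examples. With the common correlation $0.6$ used by Xie, Li, and Sun (2015), the screened procedure is consistent for $d=m^\gamma$ with any $\gamma<2.5$, and no procedure is consistent for $\gamma\ge2.5$.

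Section 2 sets up the problem. Section 3 proves the upper and lower bounds and applies them to the credible interval (CrI) for the system mean. Section 4 treats examples, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

Let $m,d\ge2$ and $L=\log(md)$. We observe $m$ independent vectors from

$$F^c(x)=\Phi_d\big(\Phi^{-1}[F_1^c(x_1)],\ldots,\Phi^{-1}[F_d^c(x_d)];\mathbf C^c\big),\tag{1}$$

where $\Phi_d(\cdot;\mathbf C)$ is the distribution function of $\mathrm N_d(0,\mathbf C)$. Write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. We represent the data as $X_{ij}=(F_j^c)^{-1}(\Phi(Z_{ij}))$. The $m\times d$ matrix $\mathcal Z=(Z_{ij})$ has independent $\mathrm N_d(0,\mathbf C^c)$ rows, and its columns are $\mathbf z_1,\ldots,\mathbf z_d$.

Let $D_j\subset\mathbb R^m$ be the cone of vectors ordered like the $j$th data column, and let $D=D_1\times\cdots\times D_d$. The rank likelihood $p_{\mathbf C}(D)$ is the probability that a matrix with independent $\mathrm N_d(0,\mathbf C)$ rows lies in $D$. Given a prior $\Pi$ on positive definite correlation matrices, the *rank posterior* is proportional to $p_{\mathbf C}(D)\Pi(d\mathbf C)$.

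We also use a modification. Let $\hat C_{jl}=\sin(\pi\hat\tau_{jl}/2)$, where $\hat\tau_{jl}$ is Kendall's tau. The *screened posterior* is the rank posterior conditioned on

$$\|\mathbf C-\hat{\mathbf C}\|_{\max}\le 6L/\sqrt m.\tag{2}$$

Here $\|\cdot\|_{\max}$ is the largest absolute entry. If (2) has posterior probability zero, the rank posterior is left unchanged.

Let $\hat F_{\mathbf C}$ be (1) with the empirical marginals $\hat F_j$ and the matrix $\mathbf C$. The input model is $\tilde F=\hat F_{\tilde{\mathbf C}}$, where $\tilde{\mathbf C}$ is an exact draw from one of the two posteriors. Probabilities and expectations cover both the data and the draw.

For a $d\times k$ loading matrix $\Lambda$ with rows $\lambda_j$, let $\mathbf C(\Lambda)$ be the correlation matrix of $\Lambda\Lambda^\top+\mathbf I$. Put $\sigma_j=(1+\|\lambda_j\|^2)^{1/2}$, and let $\mathbf B$ have rows $b_j=\lambda_j/\sigma_j$. Then $\mathbf C(\Lambda)=\mathbf B\mathbf B^\top+\mathrm{diag}(u_j)$, where $u_j=1-\|b_j\|^2=\sigma_j^{-2}$ is the *uniqueness* of component $j$. We use the following conditions.

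- **(A)** The marginals are continuous, and the smallest eigenvalue of $\mathbf C^c$ is at least $\psi>0$.
- **(B)** $\mathbf C^c=\mathbf C(\Lambda^c)$ with $\Lambda^c\in\mathbb R^{d\times k}$ and all $u_j^c\ge\psi$. The prior makes the entries of $\Lambda\in\mathbb R^{d\times k}$ independent with a positive density $\pi_0$ whose logarithm is locally Lipschitz.
- **(C)** The factors are pervasive: $\mathbf B^{c\top}\mathbf B^c\succeq\kappa d\,\mathbf I_k$ for some $\kappa>0$.

Condition (B) permits zero columns in $\Lambda^c$, so $k$ may exceed the true number of factors. It covers normal and generalized double Pareto (GDP) priors. Condition (C) excludes surplus factors. Positive constants $c,K$ and those in $O(\cdot)$ may change from line to line. They depend only on $\psi$, and on $k,\pi_0,\kappa$ when these are in use.

To define the rate, let $Z\sim\mathrm N_d(0,\mathbf C^c)$ and put

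$$Z^*=\max_jZ_j,\qquad V=\bar\Phi(Z^*),\qquad G(p)=\mathrm P(V\le p),\qquad r(n)=\mathrm E\min\{1,(nV)^{-1/2}\}.$$

Since $V\le1$ and $G(p)\le dp$,

$$m^{-1/2}\le r(m)\le2\sqrt{d/m},\qquad r(m/L)\le\sqrt L\,r(m).\tag{3}$$

We compare $\tilde F$ with the best estimator that knows the copula. Its risk is

$$\mathcal R=\inf_{\check F}\ \sup_{F_1^c,\ldots,F_d^c}\mathrm E\|\check F-F^c\|_\infty.$$

The supremum is over continuous marginals with $\mathbf C^c$ fixed. The estimator $\check F$ may be randomized and may depend on $\mathbf C^c$.

## 3 THE BAYESIAN FRAMEWORK IN GROWING DIMENSION

Section 3.1 bounds the error of $\tilde F$, and Section 3.2 gives a lower bound for all estimators. Section 3.3 adds the simulation error. "With high probability" means with probability at least $1-K/m$. For matrices, $O(\cdot)$ is a bound that holds uniformly over the entries.

### 3.1 Upper Bounds for Input Uncertainty

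**Theorem 1** Suppose (A) holds, and consider any one of the following cases.

(a) $\tilde{\mathbf C}$ is drawn from the rank posterior, $\Pi(\|\mathbf C-\mathbf C^c\|_F\le\xi)\ge e^{-m\xi^2}$ for some $\xi>0$, and $\delta=\xi+\sqrt{L/m}$. Under (B), one may take $\delta=\sqrt{dL/m}$.

(b) $\tilde{\mathbf C}$ is drawn from the rank posterior, (B) and (C) hold, and $\delta=\sqrt{L/m}+dL/m$.

(c) $\tilde{\mathbf C}$ is drawn from the screened posterior, every neighborhood of $\mathbf C^c$ has positive prior mass, and $\delta=L/\sqrt m$.

Then $\|\tilde{\mathbf C}-\mathbf C^c\|_{\max}\le K\delta$ with high probability, and

$$\mathrm E\|\tilde F-F^c\|_\infty\le 9\,r(m/L)+K\delta\,(1+|\log\delta|)\log d.\tag{4}$$

Suppose $d$ and the prior are fixed and $\mathbf C^c$ is in the prior's support. Then the condition in (a) holds for each $\xi>0$ once $m$ is large. Hence (a) contains Theorem 1 of Xie, Li, and Sun (2015), at every positive definite $\mathbf C^c$ in the support. In case (c), (3) and (4) give an error of at most $KL^3r(m)$ for all $m$ and $d$.

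The proof needs three lemmas. For $v\in[0,1]^d$, define

$$Q(v)=\mathrm P\big(\bar\Phi(Z_j)\le v_j\text{ for some }j\big).$$

The first lemma is a weighted form of the monotonicity argument that Chernozhukov, Chetverikov, and Kato (2015) use for the density of a Gaussian maximum. Related bounds through the diagonal of a copula appear in Cattaneo, Masini, and Underwood (2025).

**Lemma 1** Under (A), for every nonincreasing $w:(0,1)\to[0,\infty)$ and every $v\in(0,1)^d$,

$$\sum_{j=1}^d w(v_j)\,v_j\,\partial_jQ(v)\le\mathrm E\,w(V).$$

In particular, $G(p)/p$ is nonincreasing.

*Proof:* Put $z_j=\bar\Phi^{-1}(v_j)$. Then $\partial_jQ(v)=\mathrm P(Z_l\le z_l\text{ for all }l\ne j\mid Z_j=z_j)$. The residuals $Z_l-C^c_{lj}Z_j$ are jointly independent of $Z_j$. Therefore the event

$$A_j=\{Z_j>z_j,\ \ Z_l-C_{lj}^c(Z_j-z_j)\le z_l\text{ for all }l\ne j\}$$

has probability $v_j\partial_jQ(v)$.

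On $A_j$ we have $Z_l-z_l\le C^c_{lj}(Z_j-z_j)<Z_j-z_j$ for every $l\ne j$, so these events are disjoint. Also $V<v_j$ on $A_j$. Thus $\sum_jw(v_j)1_{A_j}\le w(V)$, and we take expectations. The choice $v=(p,\ldots,p)$ and $w=1_{(0,p]}$ gives $pG'(p)\le G(p)$. □

**Lemma 2** Under (A), $\|\hat F_{\mathbf C^c}-F^c\|_\infty\le9\,r(m/L)$ with probability at least $1-1/m$.

*Proof:* Let $\hat G_j(p)=m^{-1}\#\{i:\bar\Phi(Z_{ij})<p\}$. The Kullback–Leibler divergence between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. Chernoff's bound therefore gives

$$\mathrm P\big(|\hat G_j(p)^{1/2}-p^{1/2}|>t\big)\le2e^{-mt^2}.$$

Take $t=2\sqrt{L/m}$ and a union bound over $j$ and $p\in\{1/m,\ldots,1\}$. Monotonicity between grid points costs a further $m^{-1/2}$. So, with $a=9L/m$ and with probability at least $1-1/m$,

$$|\hat G_j(p)^{1/2}-p^{1/2}|\le\sqrt a\quad\text{for all }j\text{ and }p.\tag{5}$$

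Let $w(p)=\min\{1,\sqrt{a/p}\}$, so that $\mathrm Ew(V)\le3r(m/L)$. We show that the error is at most $3\mathrm Ew(V)$ on (5). This is trivial if $a\ge1$, so let $a<1$.

Fix $x$, and put $v_j=1-F_j^c(x_j)$ and $\hat v_j=\hat G_j(v_j)$. Then

$$F^c(x)-\hat F_{\mathbf C^c}(x)=Q(\hat v)-Q(v).$$

Let $v'_j=\max(v_j,a)$ and $\hat v'_j=\max(\hat v_j,a)$. Both $Q(v')-Q(v)$ and $Q(\hat v')-Q(\hat v)$ lie in $[0,G(a)]$, and $G(a)\le\mathrm Ew(V)$.

Join $v'$ to $\hat v'$ by the path $v(t)$, $0\le t\le1$, along which each $\sqrt{v_j(t)}$ is linear. By (5) and $v_j(t)\ge a$,

$$|\dot v_j(t)|\le2\sqrt{a\,v_j(t)}=2w(v_j(t))\,v_j(t).$$

Lemma 1 now gives $|Q(\hat v')-Q(v')|\le2\mathrm Ew(V)$. Coordinates equal to one are covered by continuity of $Q$. Adding the two bounds proves the claim. □

The next lemma is a stability property of the factor-analysis likelihood equations. Bai and Li (2012) analyze such equations for high-dimensional maximum likelihood.

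**Lemma 3** Let $\mathbf C$ and $\mathbf C^c$ be $k$-factor correlation matrices with scaled loadings $\mathbf B$ and $\mathbf B^c$, and put $\Gamma=\mathbf B\mathbf B^\top-\mathbf B^c\mathbf B^{c\top}$. Suppose $U\in\mathbb R^{d\times k}$ satisfies $\mathbf B^\top U=\mathbf I$ and $\|U\|_{\max}\le K_0/d$. There are $d_0$ and $K$, depending only on $k$ and $K_0$, such that for $d\ge d_0$,

$$\|\Gamma\|_{\max}\le K\|(\mathbf C-\mathbf C^c)U\|_{\max}.$$

*Proof:* Put $A=\mathbf B^{c\top}U=O(1)$, $\Xi=\Gamma U=\mathbf B-\mathbf B^cA$ and $\theta=\|\Xi\|_{\max}$. Then $\mathbf I-A^\top A=U^\top\Xi=O(\theta)$. Since $A$ is square, $AA^\top$ and $A^\top A$ have the same eigenvalues, so $AA^\top-\mathbf I=O(\theta)$. Consequently

$$\Gamma=\mathbf B^c(AA^\top-\mathbf I)\mathbf B^{c\top}+\mathbf B^cA\,\Xi^\top+\Xi\,\mathbf B^\top=O(\theta).$$

The matrix $\mathbf C-\mathbf C^c$ is $\Gamma$ with its diagonal set to zero. Hence $\theta\le\|(\mathbf C-\mathbf C^c)U\|_{\max}+K_0\|\Gamma\|_{\max}/d$. For large $d$ the last term can be absorbed. □

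We also use three published results.

- **(F1)** Under (A), if $\mathbf C$ is a correlation matrix and $\|\mathbf C-\mathbf C^c\|_{\max}\le\Delta$, then $\sup_z|\Phi_d(z;\mathbf C)-\Phi_d(z;\mathbf C^c)|\le K\Delta(1+|\log\Delta|)\log d$. This is Theorem 1.1 of Fang and Koike (2021) with a constant Stein kernel. For $d=2$, append an independent coordinate.
- **(F2)** Let $\mathcal W(z)$ be the quadratic Wasserstein distance between $\mathrm N(0,1)$ and the empirical law of the entries of $z\in\mathbb R^m$. For standard normal $z$, $\mathrm E\mathcal W(z)^2\le K\log m/m$. Bobkov and Ledoux (2019) prove the sharper order $\log\log m/m$.
- **(F3)** The projection of a standard normal vector onto $\{z\in\mathbb R^m:z_1\le\cdots\le z_m\}$ has expected squared length $\sum_{i\le m}1/i$ (Amelunxen et al. 2014).

*Proof of Theorem 1:* It suffices to prove the bound on $\tilde{\mathbf C}$. Indeed, (F1) then bounds $\|\tilde F-\hat F_{\mathbf C^c}\|_\infty$, Lemma 2 bounds $\|\hat F_{\mathbf C^c}-F^c\|_\infty$, and the exceptional events add at most $K/m$ to the expectation.

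**Case (a).** We use a form of the prior-mass argument of Ghosal, Ghosh, and van der Vaart (2000). Put $t^2=5\xi^2/\psi^2+4L/m$. If $t>1/2$, the claim is trivial. So assume $t\le1/2$, which implies $\xi\le\psi/4$.

Let $\bar{\mathrm P}$ be the law of $(\mathbf C,\mathcal Z')$ when $\mathbf C\sim\Pi$ and $\mathcal Z'$ has conditionally independent $\mathrm N_d(0,\mathbf C)$ rows. Put $\bar p(D)=\bar{\mathrm P}(\mathcal Z'\in D)$. Extend the posterior draw to a pair $(\tilde{\mathbf C},\tilde{\mathcal Z})$ with law $\bar{\mathrm P}(\cdot\mid\mathcal Z'\in D)$. Summing over all rank configurations and applying Cauchy–Schwarz, we get for any event $\mathcal A$

$$\mathrm P\big((\tilde{\mathbf C},\tilde{\mathcal Z})\in\mathcal A\big)^2\le\bar{\mathrm P}(\mathcal A)\sum_D\frac{p_{\mathbf C^c}(D)^2}{\bar p(D)}.\tag{6}$$

Suppose $\|\mathbf C-\mathbf C^c\|_F\le\xi$. Then $T=\mathbf C^{-1/2}(\mathbf C^c-\mathbf C)\mathbf C^{-1/2}$ has $\|T\|_F\le2\xi/\psi\le1/2$. Let $\phi_{\mathbf C}$ be the $\mathrm N_d(0,\mathbf C)$ density. Cauchy–Schwarz on each cone gives

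$$\sum_D\frac{p_{\mathbf C^c}(D)^2}{p_{\mathbf C}(D)}\le\Big(\int\frac{\phi_{\mathbf C^c}^2}{\phi_{\mathbf C}}\Big)^m=\det(\mathbf I-T^2)^{-m/2}\le e^{4m\xi^2/\psi^2}.$$

Restrict the integral defining $\bar p$ to these $\mathbf C$ and apply Jensen's inequality to $x\mapsto1/x$. This bounds the sum in (6) by $e^{5m\xi^2/\psi^2}$.

Let $\mathcal A$ be the event that $\|\mathcal Z'^\top\mathcal Z'/m-\mathbf C\|_{\max}>Kt$ or $\max_j\mathcal W(\mathbf z_j')>Kt$. The function $\mathcal W$ is $m^{-1/2}$-Lipschitz. For a suitable $K$, Bernstein's inequality, (F2) and Gaussian concentration show that $\mathcal A$ has probability at most $3d^2e^{-mt^2}$ given any $\mathbf C$. By (6), with high probability neither $(\tilde{\mathbf C},\tilde{\mathcal Z})$ nor $(\mathbf C^c,\mathcal Z)$ lies in $\mathcal A$.

The columns $\tilde{\mathbf z}_j$ and $\mathbf z_j$ have the same ordering. So $m^{-1/2}\|\tilde{\mathbf z}_j-\mathbf z_j\|$ equals the Wasserstein distance between their empirical laws, and

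$$\max_j\|\tilde{\mathbf z}_j-\mathbf z_j\|\le Kt\sqrt m.\tag{7}$$

Write $S=\mathcal Z^\top\mathcal Z/m$ and $\tilde S=\tilde{\mathcal Z}^\top\tilde{\mathcal Z}/m$. All columns have length $O(\sqrt m)$, so (7) gives $\tilde S-S=O(t)$. It follows that $\tilde{\mathbf C}-\mathbf C^c=O(t)$.

Now assume (B). The map $\lambda_j\mapsto b_j$ is 1-Lipschitz. Thus $\|\Lambda-\Lambda^c\|_{\max}\le(2d\sqrt{km})^{-1}$ implies $\|\mathbf C(\Lambda)-\mathbf C^c\|_F\le m^{-1/2}$. The true loadings are bounded, so this box has prior mass at least $(c/(d\sqrt m))^{dk}\ge e^{-KdL}$. We may therefore take $\xi=K\sqrt{dL/m}$.

**Case (b).** Put $\epsilon=\sqrt{dL/m}$. We may assume that $d$ exceeds a large constant, since otherwise (a) suffices. We may also assume that $\epsilon$ is below a small constant, since otherwise the claim is trivial. Each step below holds with high probability.

Add the $m\times k$ matrix $H$ of factor scores to the posterior. Given the data, $(\Lambda,H,M)$ has density

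$$f\ \propto\ \prod_{j,q}\pi_0(\lambda_{jq})\,\exp\Big(-\tfrac12\|H\|_F^2-\tfrac12\|\mathcal E\|_F^2\Big)1_D(M),\qquad\mathcal E=M-H\Lambda^\top.$$

With $\sigma=\mathrm{diag}(\sigma_j)$, we have $\tilde{\mathbf C}=\mathbf C(\Lambda)$ and $\tilde{\mathcal Z}=M\sigma^{-1}$. Single subscripts on $H$, $M$ and $\mathcal E$ denote columns.

*Step 1: the drawn loadings are bounded and pervasive.* By (a), $\tilde{\mathbf C}-\mathbf C^c=O(\epsilon)$. So $\Gamma$ has operator norm at most $Kd\epsilon+1$, and (C) with Weyl's inequality gives $\mathbf B^\top\mathbf B\succeq(\kappa d/2)\mathbf I$. Lemma 3 with $U=\mathbf B(\mathbf B^\top\mathbf B)^{-1}$ gives $\Gamma=O(\epsilon)$. The diagonal of $\Gamma$ then shows that $u_j\ge\psi/2$. Hence

$$\sigma_j^2\le2/\psi,\qquad\Lambda^\top\Lambda\succeq(\kappa d/2)\mathbf I.\tag{8}$$

*Step 2: apart from scale, the error in (7) enters $\tilde S$ at second order.* The orthogonality used here also underlies Theorem 3.1 of Hoff, Niu, and Wellner (2014). Write $\tilde{\mathbf z}_j=a_j\mathbf z_j+\Delta_j$ with $\Delta_j\perp\mathbf z_j$. By (7), $a_j=1+O(\epsilon)$ and $\|\Delta_j\|\le K\epsilon\sqrt m$.

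For $l\ne j$, the vector $\zeta=\mathbf z_l-C^c_{jl}\mathbf z_j$ is independent of $\mathbf z_j$. Its entries are i.i.d. centered normal with variance at most one. The supremum of $\langle y,\zeta\rangle$ over $y\in D_j$ with $\|y\|\le1$ is the length of the projection of $\zeta$ onto the closure of $D_j$. Condition on $\mathbf z_j$, and apply (F3) and Gaussian concentration to $\pm\zeta$. A union bound over $j$ and $l$ gives

$$|\langle y,\zeta\rangle|\le K\sqrt L\,\|y\|\quad\text{for every }y\in D_j.$$

Both $\mathbf z_j$ and $\tilde{\mathbf z}_j$ lie in $D_j$. Thus $\langle\Delta_j,\mathbf z_l\rangle=\langle\Delta_j,\zeta\rangle=O(\sqrt{mL})$. Bernstein's inequality also gives $S=\mathbf C^c+O(\sqrt{L/m})$. Expanding the inner products, we obtain for all $j,l$, including $j=l$,

$$\tilde S_{jl}=a_ja_lC^c_{jl}+O\big(\sqrt{L/m}+\epsilon^2\big)=a_ja_lC^c_{jl}+O(\delta).\tag{9}$$

*Step 3: the draw nearly solves the likelihood equations.* We change variables in the posterior, a device used for supremum-norm rates by Castillo (2014). The scalings are of the kind used in parameter expansion (Liu and Wu 1999).

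Let $g$ be an affine bijection of the state space with absolute Jacobian $|J_g|$. The ratio $|J_g|\,(f\circ g)/f$ has posterior mean one. By Markov's inequality,

$$\mathrm P\Big(\log\frac{|J_g|\,(f\circ g)}{f}\ge x\ \Big|\ \text{data}\Big)\le e^{-x}.\tag{10}$$

We apply (10) with $x=2L$ to the following $O(d)$ maps, each with both values $t=\pm\sqrt{L/m}$. By (8), moving one row of $\Lambda$ by $O(|t|)$ changes the log prior by $O(|t|)$.

First, for a fixed unit vector $y\in\mathbb R^k$, multiply $H$ on the right by $\mathbf I+tyy^\top$ and $\Lambda$ by its inverse. This leaves $\mathcal E$ unchanged and yields

$$(m-d)\log(1+t)-(t+t^2/2)\|Hy\|^2\le2L+Kd|t|.$$

Dividing by $m|t|$ and using both signs gives $\|Hy\|^2/m=1+O(\delta)$. Let $y$ range over the coordinate vectors and their normalized pairwise sums. Then $H^\top H/m=\mathbf I+O(\delta)$.

Second, add $t$ to $\lambda_{jq}$. This yields

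$$t\langle H_q,\mathcal E_j\rangle-t^2\|H_q\|^2/2\le2L+K|t|,$$

so $H^\top\mathcal E/m=O(\delta)$.

Third, multiply $(\lambda_j,M_j)$ by $1+t$, which preserves $D_j$. This yields

$$(m+k)\log(1+t)-(t+t^2/2)\|\mathcal E_j\|^2\le2L+K|t|,$$

so $\|\mathcal E_j\|^2/m=1+O(\delta)$.

Substituting the three estimates into $M=H\Lambda^\top+\mathcal E$ gives

$$\|M_j\|^2/m=\sigma_j^2+O(\delta),\qquad M^\top H/m=\Lambda+O(\delta).\tag{11}$$

*Step 4: conclusion.* The first part of (11) says that $\tilde S_{jj}=1+O(\delta)$. By (9), $a_j=1+O(\delta)$, and therefore $\tilde S=\mathbf C^c+O(\delta)$.

Put $W=\Lambda(\mathbf I+\Lambda^\top\Lambda)^{-1}$, which is $O(1/d)$ by (8). Given the data, $\Lambda$ and $M$,

$$H=MW+N(\mathbf I+\Lambda^\top\Lambda)^{-1/2},$$

where $N$ has independent standard normal entries. Since $\|M_j\|=O(\sqrt m)$, Gaussian tail bounds give $M^\top N/m=O(\sqrt{L/m})$. The second part of (11) thus becomes $\sigma\tilde S\sigma W=\Lambda+O(\delta)$.

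We also have the identity $\sigma\tilde{\mathbf C}\sigma W=(\Lambda\Lambda^\top+\mathbf I)W=\Lambda$. Subtracting gives $(\tilde{\mathbf C}-\mathbf C^c)\sigma W=O(\delta)$. Finally, set

$$U=\sigma W\big(\mathbf I+(\Lambda^\top\Lambda)^{-1}\big)=\sigma\Lambda(\Lambda^\top\Lambda)^{-1}.$$

Then $\mathbf B^\top U=\mathbf I$, $U=O(1/d)$ and $(\tilde{\mathbf C}-\mathbf C^c)U=O(\delta)$. Lemma 3 gives $\tilde{\mathbf C}-\mathbf C^c=O(\delta)$.

**Case (c).** The correlation bound here comes from the known bound for Kendall's estimator (Liu et al. 2012). For a Gaussian copula, $C^c_{jl}=\sin(\pi\mathrm E\hat\tau_{jl}/2)$. The inequality of Hoeffding (1963) for U-statistics gives $\mathrm P(|\hat\tau_{jl}-\mathrm E\hat\tau_{jl}|>t)\le2e^{-mt^2/6}$. Taking $t=\sqrt{12L/m}$, we get $\|\hat{\mathbf C}-\mathbf C^c\|_{\max}\le5.5\sqrt{L/m}$ with probability at least $1-m^{-2}$.

On this event, the set (2) contains a neighborhood of $\mathbf C^c$. It has positive posterior mass because the rank likelihood is positive. Every matrix in it is within $12L/\sqrt m$ of $\mathbf C^c$. □

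Under (A)–(C) with $d=o(\sqrt m)$, case (b) shows that the rank posterior satisfies (2) with probability tending to one. Screening is asymptotically inactive in that range.

### 3.2 Lower Bounds for Input Uncertainty

We now show that the leading term in (4) is unavoidable up to logarithms, for each individual correlation matrix.

**Theorem 2** Under (A),

$$\mathcal R\ge\max\Big\{\frac{G(1/m)}{32},\ \frac{c\,r(m)}{\log m}\Big\}.$$

Moreover, $\mathrm E\|\tilde F-F^c\|_\infty\ge\mathcal R$ for either posterior, every prior and every choice of continuous marginals. In particular, in case (c) of Theorem 1,

$$\frac{c\,r(m)}{\log m}\le\mathcal R\le\mathrm E\|\tilde F-F^c\|_\infty\le KL^3r(m).$$

*Proof:* The draw $\tilde{\mathbf C}$ uses only ranks. The substitution $v_j=1-F_j^c(x_j)$ from Lemma 2 therefore shows that the law of $\|\tilde F-F^c\|_\infty$ does not depend on the marginals. This proves the second assertion. For the first we use Assouad's method (Tsybakov 2009).

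*Step 1: a reduction.* Let $g_0,g_1$ be strictly increasing real functions. Suppose that for some $x$ and some $t<t'\le\infty$,

$$g_0(z)\le x\iff z\le t,\qquad g_1(z)\le x\iff z\le t'.$$

For $\omega\in\{0,1\}^d$, let $F_\omega$ be the law of $(g_{\omega_j}(Z_j))_{j\le d}$. It has continuous marginals and the copula of $F^c$. Suppose the laws of the $m$ observations are within total variation distance $1/2$ whenever $\omega$ changes in one coordinate. We claim that

$$\mathcal R\ge\tfrac1{16}\mathrm P(t<Z^*\le t').\tag{12}$$

Put $q_j=\mathrm P(t<Z_j=Z^*\le t')$. These numbers sum to the probability in (12). Given $\omega$ and $\omega'$, let $A=\{j:\omega_j=1,\ \omega_j'=0\}$. Set the arguments in $A$ equal to $x$ and send the others to infinity. Then $F_\omega-F_{\omega'}$ tends to

$$\mathrm P\Big(t<\max_{j\in A}Z_j\le t'\Big)\ge\sum_{j\in A}q_j.$$

Exchanging $\omega$ and $\omega'$ and averaging gives $\|F_\omega-F_{\omega'}\|_\infty\ge\frac12\sum_jq_j1\{\omega_j\ne\omega'_j\}$.

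For any estimator $\check F$, let $F_{\check\omega}$ be a nearest member of the family. The triangle inequality gives

$$\|\check F-F_\omega\|_\infty\ge\tfrac14\sum_jq_j1\{\check\omega_j\ne\omega_j\}.$$

For uniformly distributed $\omega$, the total variation assumption implies $\mathrm P(\check\omega_j\ne\omega_j)\ge1/4$. This proves (12).

*Step 2: the extreme tail.* Choose $t$ with $\bar\Phi(t)=1/(2m)$. Take $g_0=\Phi+1_{(t,\infty)}$, $g_1=\Phi$, $x=1$ and $t'=\infty$. Changing $\omega_j$ alters the data only if some $Z_{ij}>t$, which has probability at most $1/2$. By (12) and Lemma 1,

$$\mathcal R\ge G(1/(2m))/16\ge G(1/m)/32.$$

*Step 3: intermediate levels.* The normal hazard rate $\phi/\bar\Phi$ is increasing, and at $t\ge0$ it lies between $(1+t)/3$ and $1+t$. Fix $t\ge0$ with $\bar\Phi(t)\ge1/(2m)$, and put

$$s=\frac{\sqrt\psi}{4\sqrt{m\bar\Phi(t)}}<\frac12,\qquad\tau(t)=\frac{s}{1+t},\qquad h(z)=\big(\tau(t)-s|z-t|\big)_+.$$

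Let $g_0$ be the identity and $g_1$ the inverse of $z\mapsto z+h(z)$. These have the form in Step 1 with $x=t$ and $t'=t+\tau(t)$.

Consider two neighbors that differ in coordinate $j$, and undo their common transformations in the other coordinates. The two densities become $\phi_{\mathbf C^c}(z)$ and $\phi_{\mathbf C^c}(z+h(z_j)e_j)(1+h'(z_j))$, where $e_j$ is a coordinate vector. With $\Omega=(\mathbf C^c)^{-1}$, their Kullback–Leibler divergence is

$$\mathrm E\Big[h(Z_j)(\Omega Z)_j+\tfrac12\Omega_{jj}h(Z_j)^2-\log(1+h'(Z_j))\Big].$$

Gaussian integration by parts replaces the first term by $h'(Z_j)$. We have $y-\log(1+y)\le y^2$ for $|y|\le1/2$. Also $|h|\le s$, $|h'|\le s$ and $\Omega_{jj}\le1/\psi$. The divergence is therefore at most

$$\frac{3s^2}{2\psi}\,\bar\Phi\Big(t-\frac1{1+t}\Big)\le\frac{3e\,s^2}{2\psi}\,\bar\Phi(t)=\frac{3e}{32m}<\frac1{2m}.$$

Pinsker's inequality verifies the total variation assumption. Hence

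$$\mathrm P\big(t<Z^*\le t+\tau(t)\big)\le16\mathcal R.\tag{13}$$

*Step 4: summation.* Let $1/m\le p\le1/2$ and $t_p=\bar\Phi^{-1}(p)$. The interval $(t_p,t_{p/2}]$ has length at most $3\log2/(1+t_p)$. On its closure, $\tau(t)\ge c(1+t_p)^{-1}(mp)^{-1/2}$. It is thus covered by at most $K\sqrt{mp}$ intervals of the form in (13). Consequently

$$\mathrm E\big[(mV)^{-1/2};\ p/2\le V<p\big]\le K\mathcal R.$$

Sum over $p=2^{-i}$ with $1\le i\le\log_2m$. The remaining smaller values of $V$ are below $1/m$, and by Step 2 they contribute at most $32\mathcal R$ to $r(m)$. The event $V\ge1/2$ contributes no more than its complement, because it has probability at most $1/2$ and the integrand is nonincreasing in $V$. Hence $r(m)\le K\mathcal R\log m$. □

### 3.3 Accuracy of the CrI

The CrI of Xie, Li, and Sun (2015) for the mean response $\mu(F^c)$ is built as follows.

1. Draw $J$ input models $\tilde F^{(1)},\ldots,\tilde F^{(J)}$ from the posterior.
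2. At each one, run $n\ge2$ independent replications and record their mean $\bar Y_i$ and sample variance $s_i^2$.
3. Draw $\tilde\mu_i\sim\mathrm N(\bar Y_i,s_i^2/n)$.
4. Report $[\tilde\mu_{(\lceil J\alpha/2\rceil)},\tilde\mu_{(\lceil J(1-\alpha/2)\rceil)}]$, where $0<\alpha<1$.

They show that it shrinks to $\mu(F^c)$ under a continuity condition. A Lipschitz condition gives a rate that is uniform in $J$.

**Theorem 3** Suppose one case of Theorem 1 holds, and let $\varepsilon$ be the right side of (4). Suppose that for every $F$, $|\mu(F)-\mu(F^c)|\le\ell\|F-F^c\|_\infty$ and the output variance is at most $\bar\sigma^2$. Then

$$\mathrm E\max_{y\in\mathrm{CrI}}|y-\mu(F^c)|\le\frac2\alpha\Big(\ell\varepsilon+\frac{2\bar\sigma}{\sqrt n}\Big).$$

*Proof:* Both $\tilde\mu_i-\bar Y_i$ and $\bar Y_i-\mu(\tilde F^{(i)})$ have second moment at most $\bar\sigma^2/n$. So $\mathrm E|\tilde\mu_i-\mu(F^c)|\le\ell\varepsilon+2\bar\sigma/\sqrt n$. For any $y$ in the CrI, at least $J\alpha/2$ draws are $\le y$ and at least $J\alpha/2$ are $\ge y$. Hence $|y-\mu(F^c)|\le\frac{2}{J\alpha}\sum_i|\tilde\mu_i-\mu(F^c)|$, and we take expectations. □

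For example, the conditions hold with constants free of $d$ when the output is a bounded monotone function of $\max_jX_j$. A capped lateness penalty for $d$ parallel activities has this form. Theorem 3 concerns accuracy and makes no claim about frequentist coverage.

## 4 ANALYTICAL STUDY

We now let $m\to\infty$ with $d=d_m$. In a factor model, the uniquenesses determine how large $d$ can be.

**Corollary 1** Suppose (A) and (B) hold with $k,\psi,\pi_0$ fixed, and let $0<\nu<1$. If $\sum_jm^{-(1-\nu)/u_j^c}\to0$, the screened draw satisfies $\mathrm E\|\tilde F-F^c\|_\infty\to0$. If $\sum_jm^{-(1+\nu)/u_j^c}\to\infty$, then $\liminf\mathcal R\ge1/32$.

*Proof:* Write $Z_j=b_j^{c\top}\eta+\sqrt{u_j^c}\,N_j$ with independent standard normal factors and noises. Since $\|b_j^c\|\le1$, we have $Z^*=\max_j\sqrt{u_j^c}\,N_j+O_p(1)$.

The first condition forces $d\le m^{1/\psi}$ eventually, so $L=O(\log m)$. A union bound gives $Z^*\le\sqrt{2(1-\nu)\log m}+O_p(1)$. Thus $mV/L\to\infty$ in probability, and the right side of (4) tends to zero.

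For large $m$, each $\sqrt{u_j^c}\,N_j$ exceeds $\sqrt{(2+\nu)\log m}$ with probability at least $m^{-(1+\nu)/u_j^c}$. Under the second condition, independence shows that one of them does so with probability tending to one. Then $G(1/m)\to1$, and Theorem 2 applies. □

For a common correlation, both the threshold and the exponent can be found exactly.

**Corollary 2** Let the marginals be continuous and $C^c_{jl}=\rho\in(0,1)$ for $j\ne l$. Use $k=1$ and a prior as in (B).

(i) $\mathcal R\to0$ if and only if $\sqrt{\log m}-\sqrt{(1-\rho)\log d}\to\infty$. In that case the screened draw is consistent.

(ii) Suppose $\log d/\log m\to\gamma<1/(1-\rho)$, and put $s=\sqrt{\gamma(1-\rho)}$. Then $\mathcal R$ and the expected error of the screened draw are both $m^{-\beta+o(1)}$, where

$$\beta=\begin{cases}\dfrac12-\dfrac{s^2}{2-\rho},&s\le1-\rho/2,\\[2ex]\dfrac{(1-s)^2}{\rho},&1-\rho/2\le s<1.\end{cases}$$

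The unscreened draw has the same exponent when $\gamma\le1-\rho/2$.

*Proof:* Conditions (A)–(C) hold with $\psi=1-\rho$ and $\kappa=\rho$. We have $Z^*=\sqrt\rho\,\eta+\sqrt{1-\rho}\,\max_jN_j$, and $\max_jN_j=\sqrt{2\log d}+O_p(1)$.

(i) If the difference tends to infinity, then $L=O(\log m)$ and $\mathrm P(Z^*\le\sqrt{2\log m}-1)\to1$. Since $m\bar\Phi(\sqrt{2\log m}-1)/\log m\to\infty$, we get $r(m/L)\to0$, and (4) applies. Otherwise the difference is bounded above along a subsequence. Because $\eta$ is independent of the noises and has unbounded support, $G(1/m)\ge\mathrm P(Z^*\ge\sqrt{2\log m})$ stays away from zero along it. Theorem 2 then applies.

(ii) Fix $y\ge0$. The probabilities that $\eta$ and $\max_jN_j$ exceed $y\sqrt{2\log m}$ are $m^{-y^2+o(1)}$ and $m^{-(y^2-\gamma)_++o(1)}$, respectively. Splitting their ranges along a fixed grid and then refining the grid gives $\mathrm P(Z^*>x\sqrt{2\log m})=m^{-I(x)+o(1)}$ for $x\ge0$. Here

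$$I(x)=\min\big\{y_1^2+(y_2^2-\gamma)_+:\ y_1,y_2\ge0,\ \sqrt\rho\,y_1+\sqrt{1-\rho}\,y_2\ge x\big\}.$$

This equals $0$ for $x\le s$, $(x-s)^2/\rho$ for $s\le x\le s/(1-\rho)$, and $x^2-\gamma$ for larger $x$.

At $Z^*=x\sqrt{2\log m}$ with $0\le x\le1$, the integrand of $r(m)$ is $m^{-(1-x^2)/2+o(1)}$. It is monotone in $Z^*$ and at most one. The same grid argument gives $r(m)=m^{-\beta+o(1)}$ with

$$\beta=\min_{0\le x\le1}\{I(x)+(1-x^2)/2\}.$$

The expression in braces decreases up to $x=2s/(2-\rho)$ and increases afterwards. Evaluating it at $\min\{1,2s/(2-\rho)\}$ gives the stated formula, and Theorem 2 gives the rates. If $\gamma\le1-\rho/2$, the first branch applies and $\beta\le\min\{1/2,1-\gamma\}$. Theorem 1(b) then covers the unscreened draw. □

Table 1 compares $\rho=0.6$ with independence. Under independence, (3) and $G(1/d)\ge1-e^{-1}$ give $r(m)\asymp\min\{1,\sqrt{d/m}\}$.

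Table 1: The exponent $\beta$ in $\mathcal R=m^{-\beta+o(1)}$ when $d=m^\gamma$.

| $\gamma$ | 0.5 | 0.7 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|
| Independent inputs | 0.250 | 0.150 | 0 | 0 | 0 | 0 |
| $\rho=0.6$ | 0.357 | 0.300 | 0.214 | 0.085 | 0.019 | 0 |

Finally, screening cannot be dropped from these corollaries in general. The cause is the scale distortion that Ma and Liu (2022) describe for Gaussian data.

**Proposition 1** In the setting of Corollary 2, let $\rho<1/10$ and use the GDP$(3,1)$ prior $\pi_0(\lambda)=\frac32(1+|\lambda|)^{-4}$. There are $c,K>0$, depending only on $\rho$, such that if $d\ge Km$ and $\log d=o(m)$, the unscreened draw satisfies $\mathrm P(\|\tilde F-F^c\|_\infty>c)\to1$.

*Proof:* Choose $\bar\lambda$ with $\sqrt{\rho/(1-\rho)}<\bar\lambda<1/3$, so that $\theta=4\bar\lambda/(1+\bar\lambda)<1$. Fix $t>0$ with $\log(1+t)>\theta t$. Apply (10) to the map $(\Lambda,H)\mapsto((1+t)\Lambda,H/(1+t))$. If all $|\lambda_j|\le\bar\lambda$ and $K$ is large, the log ratio is at least

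$$(d-m)\log(1+t)-\theta td\ge cd.$$

So with probability at least $1-e^{-cd}$, some $j$ has $b_j^2>\bar\lambda^2/(1+\bar\lambda^2)>\rho$.

For two other indices $l,l'$, we have $\tilde C_{jl}\tilde C_{jl'}=b_j^2\tilde C_{ll'}$. One of these three correlations, say $\tilde\rho$, must therefore differ from $\rho$ by at least a positive constant. At the true medians, the corresponding bivariate margin of $F^c$ equals $1/4+\arcsin(\rho)/(2\pi)$. On the event (5), that of $\tilde F$ equals $1/4+\arcsin(\tilde\rho)/(2\pi)+O(\sqrt{L/m})$. The claim follows. □

## 5 CONCLUSION

For Gaussian copula inputs with continuous marginals and correlation eigenvalues bounded away from zero, $r(m)$ is the best attainable uniform error up to logarithms. Common factors can make this error small even when there are far more inputs than observations. The screened posterior attains the rate in every dimension. Under (B) and (C), the original rank posterior attains it whenever $d/m\lesssim r(m)$.

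We have not determined the exact logarithmic factors, or whether the term $d/m$ is sharp for $d<m$. The results concern exact posterior draws, and the cost of sampling the screened posterior remains to be studied.
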